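\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\CRE}{\mathrm{CRE}}
\newcommand{\BRE}{\mathrm{BRE}}
\newcommand{\MP}{\mathrm{MP}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Bin}{Bin}

\title{On the Worst-Case Size of Fisher Randomization Tests\\ beyond Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a randomized experiment with outcomes on the scale $\{0,1,\dots,K\}$. When $K=1$, Sudijono, Dobriban and Tchetgen Tchetgen showed that the Fisher randomization test (FRT) controls size under Neyman's weak null in three balanced designs. We quantify what remains of this guarantee when $K\ge2$, taking the worst case over all sample sizes and potential outcomes. 1) Under balanced complete randomization, the difference-in-means test at level $\alpha\to0$ has size at least $\alpha^{1/(K-1)+o(1)}$ and at most $\alpha^{1/K-o(1)}$, and its size is never $O(\alpha)$. 2) Under balanced Bernoulli randomization, the centered Horvitz--Thompson test remains valid for $K=2$ and $\alpha\le1/2$, while for odd $K$ its size is between $\frac12$ and $4$ times $\alpha^{2/(K+1)}$. 3) In matched pairs, the size has exact order $\alpha^{\theta_K}/\sqrt{\log(1/\alpha)}$, where $x=2^{\theta_K}$ solves $x(1+x)^{K-1}=2^K$; for example, $\theta_2\approx0.643$. No test that reduces to the exact McNemar test on binary data has a smaller order. Returning to binary outcomes, we show that their bound $2\alpha$ for exchangeable designs is sharp at every treatment probability $\rho$, for $\alpha\le\min(\rho,1-\rho)$.
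\end{abstract}

\section{Introduction}

The Fisher randomization test (FRT) \cite{fisher} compares a statistic with the values it would have taken under other treatment assignments, holding the observed outcomes fixed. It is exact if treatment changes no outcome. In practice a small $p$-value is often read as evidence about an average effect, and one would like to know how far this reading can be trusted.

Let unit $i=1,\dots,n$ have fixed potential outcomes $Y_i(1),Y_i(0)$, and let $\tau=\frac1n\sum_i(Y_i(1)-Y_i(0))$. A random assignment $A\in\{0,1\}^n$ reveals $Y_i=Y_i(A_i)$. Neyman's weak nulls are
\[
H_{0N}:\tau=0,\qquad H_{\le0N}:\tau\le0.
\]
Most guarantees for the FRT under these hypotheses are asymptotic, with the level held fixed \cite{ding,wuding,cohen}. Finite-sample tests can be built by maximizing over potential outcomes \cite{chiba,rigdon} or from concentration inequalities \cite{freidling,sandoval}. On the negative side, a rare extreme value can defeat inference on a mean \cite{bahadur}, and in a sampling model the hypothesis of mean zero admits no exact randomization test \cite{limits}.

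Against this background, Sudijono, Dobriban and Tchetgen Tchetgen \cite{sdt} found that binary outcomes are an exception. The ordinary FRT is then valid for the weak null under balanced complete randomization, balanced Bernoulli randomization and matched pairs. Under any exchangeable design, its one-sided size is at most twice the level. They leave open what happens beyond binary outcomes, and whether the factor two can be lowered as a function of the treatment probability. Their nonbinary examples exhibit inflation by factors of at most two. This leaves room for the hope that doubling the $p$-value also suffices on a short rating scale.

This note shows that it does not, and finds the correction that is needed. With as few as three outcome levels, no constant multiple of the $p$-value is valid under complete randomization or matched pairs. One has to take a \emph{power} of the $p$-value. For equally spaced scales of every length, we determine the best power exactly for matched pairs and for balanced Bernoulli randomization. For balanced complete randomization we determine it to first order in the length of the scale. We also show that the factor two for binary outcomes cannot be lowered within the class of exchangeable designs.

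\section{Main Results}

Throughout, potential outcomes lie in $\{0,1,\dots,K\}$, and the collection $\{(Y_i(1),Y_i(0))\}_{i=1}^n$ is called a \emph{table}. Put $s_i=2A_i-1$ and
\[
T(A,Y)=\sum_{i=1}^n s_i\,(Y_i-K/2).
\]
In a balanced design this is a multiple of the centered Horvitz--Thompson statistic used in \cite{sdt}, applied to $Y_i/K$. When the arms have equal sizes it is a multiple of the difference in means. With $A^\new$ an independent draw from the design, the one-sided FRT $p$-value is
\[
p_F^+=\Prob_{A^\new}\big(T(A^\new,Y^\obs)\ge T(A^\obs,Y^\obs)\big).
\]
For a family of designs $\mathcal D$, define the \emph{worst-case size}
\[
\Gamma_K^{\mathcal D}(\alpha)=\sup_n\ \sup_{H_{\le0N}}\Prob(p_F^+\le\alpha).
\]
Theorems 2.1--2.3 of \cite{sdt} say that $\Gamma_1^{\mathcal D}(\alpha)\le\alpha$ for $\alpha\le1/2$ in the three balanced designs below. In those designs the reference law is symmetric. The two-sided FRT therefore has worst-case size between $\Gamma_K^{\mathcal D}(\alpha/2)$ and $2\Gamma_K^{\mathcal D}(\alpha/2)$ under $H_{0N}$, and we discuss only $p_F^+$.

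We write $\ell=\log(1/\alpha)$. The symbols $c_K,C_K$ denote positive constants that depend only on $K$ and may change between occurrences. Two exponents will appear. The first is
\begin{equation}\label{eq:theta}
\theta_K=\log_2x_K,\qquad\text{where $x_K>0$ solves}\quad x(1+x)^{K-1}=2^K.
\end{equation}
We have $\theta_1=1$, $\theta_2=\log_2\frac{\sqrt{17}-1}{2}$, $1/K<\theta_K<1$ for $K\ge2$, and $\theta_K\sim2/K$. The second is
\[
\eta_K=1-\frac{K-1}{K}H_2\Big(\frac{K}{2K-2}\Big),\qquad K\ge2,
\]
where $H_2$ is the binary entropy in bits. The inequality $H_2(q)\ge4q(1-q)$ gives $\eta_K\le1/(K-1)$.

\paragraph{Completely Randomized Experiments.}
A balanced completely randomized experiment (CRE) treats a uniformly chosen half of the units. The FRT is then the classical two-sample permutation test.

\begin{theorem}\label{thm:cre}
For $K\ge2$ and $0<\alpha\le1/2$,
\[
c_K\,\frac{\alpha^{\min(\theta_K,\eta_K)}}{\sqrt\ell}\ \le\ \Gamma_K^{\CRE}(\alpha)\ \le\ \alpha^{1/K}e^{C_K\sqrt\ell}.
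\]
\end{theorem}

Thus $\Gamma_K^\CRE(\alpha)/\alpha\to\infty$ as $\alpha\to0$ for every $K\ge2$, and the best power of the $p$-value is $1/K+O(K^{-2})$. Studentization, which underlies the asymptotic guarantees of \cite{wuding}, does not help. With equal arms and fixed observed outcomes, the $t$ statistic increases with the difference in means, so it gives the same $p$-value.

\paragraph{Bernoulli Randomized Experiments.}
In a balanced Bernoulli randomized experiment (BRE), the $A_i$ are independent fair coins. Here the answer depends on whether the midpoint of the scale is a possible outcome. We write MP for the matched pairs design, which is treated next.

\begin{theorem}\label{thm:bre}
Let $0<\alpha<1$. If $K$ is odd, then
\[
\tfrac12\,\alpha^{2/(K+1)}\ \le\ \Gamma_K^\BRE(\alpha)\ \le\ 4\,\alpha^{2/(K+1)}.
\]
If $K$ is even, then $\Gamma_K^\BRE(\alpha)=\Gamma_{K/2}^\MP(\alpha)$.
\end{theorem}

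Combined with the binary matched pairs theorem of \cite{sdt}, the last identity shows that the Bernoulli FRT is valid for three-level outcomes at all levels $\alpha\le1/2$. With four levels its size is already of order $\sqrt\alpha$. The upper bound for odd $K$ starts from the tournament argument that \cite{sdt} adapted from the Jackknife+ \cite{barber}. We apply that argument to an auxiliary $p$-value $q$, and then show that $p_F^+\ge q^k/(2k)$ with $k=(K+1)/2$.

\paragraph{Matched Pairs Experiments.}
In a matched pairs experiment, a fair coin selects the treated unit in each pair, independently across pairs. The FRT flips the signs of the treated-minus-control differences. Our main result gives the exact order of its size.

\begin{theorem}\label{thm:mp}
For $K\ge2$ and $0<\alpha\le1/2$,
\[
c_K\,\frac{\alpha^{\theta_K}}{\sqrt\ell}\ \le\ \Gamma_K^\MP(\alpha)\ \le\ C_K\,\frac{\alpha^{\theta_K}}{\sqrt\ell}.
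\]
We also have the explicit bound $\Gamma_K^\MP(\alpha)\le4\alpha^{1/K}$.
\end{theorem}

Consequently, for $\theta>0$, some constant multiple of $(p_F^+)^\theta$ is a valid $p$-value for $H_{\le0N}$ at all sample sizes if and only if $\theta\le\theta_K$.

The lower bound hides extreme values, in the spirit of \cite{bahadur}. Take $r$ units with $(Y_i(1),Y_i(0))=(1,K)$ and $(K-1)r$ units with $(1,0)$, and pair each with a unit of type $(0,0)$. Then $\tau=0$. If the first $r$ units are treated, the value $K$ is never observed and every discordant pair favors treatment. Most of the work lies in showing that no other table does worse by more than a constant factor.

The data in this example are binary, so the example applies to many tests at once. The same is true of the examples behind Theorem~\ref{thm:cre}.

\begin{corollary}\label{cor:any}
The lower bound of Theorem~\ref{thm:mp} holds for every $p$-value that is at most the one-sided exact McNemar $p$-value whenever all observed outcomes are $0$ or $1$. The lower bound of Theorem~\ref{thm:cre} holds likewise, with Fisher's exact test in place of McNemar's.
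\end{corollary}

This covers the exact Wilcoxon tests with midranks, for example. In matched pairs, the difference in means therefore has the smallest order of worst-case size among all extensions of the exact McNemar test.

\paragraph{Unbalanced Experiments.}
We return to $K=1$. For any treatment probability $\rho=\Prob(A_i=1)$, the centered Horvitz--Thompson statistic is proportional to $\sum_i(A_i-\rho)(Y_i-1/2)$, and so gives the same $p_F^+$ as $T$. Theorem 2.4 of \cite{sdt} states that $\Prob(p_F^+\le\alpha)\le2\alpha$ under $H_{\le0N}$ whenever the design is exchangeable.

\begin{theorem}\label{thm:exch}
Let $0<\rho<1$ and $0<\alpha\le\min(\rho,1-\rho)$. The supremum of $\Prob(p_F^+\le\alpha)$ over all $n$, all exchangeable designs with treatment probability $\rho$, and all binary tables in $H_{0N}$ equals $2\alpha$.
\end{theorem}

The theorem includes $\rho=1/2$. Any improved constant $C_\rho$ must therefore use more about the design than exchangeability and the treatment probability. Our designs are mixtures of two Bernoulli designs. The theorem does not determine the constant for an unbalanced CRE or BRE itself.

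\section{Numerical Results}

Table~\ref{tab:exp} lists the exponent of $\alpha$ in the worst-case size for short scales. The Bernoulli row is not monotone: five levels are less harmful than four.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|ccccc}
Levels $K+1$&3&4&5&6&7\\\hline
CRE&$[.500,.643]$&$[.333,.460]$&$[.250,.312]$&$[.200,.237]$&$[.166,.191]$\\
BRE&$1$&$1/2$&$.643$&$1/3$&$.480$\\
MP&$.643$&$.480$&$.385$&$.321$&$.276$
\end{tabular}
\caption{Size exponents from Theorems~\ref{thm:cre}--\ref{thm:mp}. The CRE entries are lower and upper bounds.}
\label{tab:exp}
\end{table}

The inflation is visible at conventional levels. Consider a CRE with $r$ units of type $(1,K)$ and $(K-1)r$ of type $(1,0)$. If the former are all treated, then $p_F^+=1/\binom n{n/2}$. On a five-point scale with $n=8$, this gives $p_F^+=1/70$ with probability $3/14$. With $n=16$ it gives $p_F^+=1/12870$ with probability $1/26$, an inflation by a factor of $495$. On a seven-point scale with $n=6$, it gives $p_F^+=0.05$ with probability $1/2$.

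\section{Discussion}

On equally spaced scales, the validity results of \cite{sdt} extend to three levels under Bernoulli randomization, and they do not extend at all in the other two designs. A guarantee of power-law form survives on every such scale. There is no conflict with asymptotic validity, since in the examples for Theorems~\ref{thm:cre} and~\ref{thm:mp} only about $\log(1/\alpha)$ units differ from $(0,0)$. A large sample alone gives no protection, because pairs of such null units can be added to a matched pairs experiment without changing the $p$-value. We have not determined the exact exponent under complete randomization, nor useful numerical values of $C_K$ in Theorem~\ref{thm:mp}.

\begin{thebibliography}{99}\small
\bibitem{bahadur} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
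\bibitem{barber} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.} 49, 2021.
\bibitem{chiba} Y. Chiba. Exact tests for the weak causal null hypothesis on a binary outcome in randomized trials. \emph{J. Biom. Biostat.} 6, 2015.
\bibitem{cohen} P. L. Cohen and C. B. Fogarty. Gaussian prepivoting for finite population causal inference. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{ding} P. Ding. A paradox from randomization-based causal inference. \emph{Statist. Sci.} 32, 2017.
\bibitem{efron} B. Efron. Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{fisher} R. A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.
\bibitem{freidling} T. Freidling. Randomization inference with concentration inequalities. arXiv:2609.18586, 2026.
\bibitem{hoeffding} W. Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 1956.
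\bibitem{jogdeo} K. Jogdeo and S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.} 39, 1968.
\bibitem{ledoux} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{limits} \emph{Limitations of randomization tests in finite samples}. arXiv:2512.07099, 2025.
\bibitem{rigdon} J. Rigdon and M. G. Hudgens. Randomization inference for treatment effects on a binary outcome. \emph{Stat. Med.} 34, 2015.
\bibitem{sandoval} R. J. Sandoval, S. Balakrishnan, A. Feller, M. I. Jordan and I. Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.
\bibitem{sdt} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821, 2026.
\bibitem{vovk} V. Vovk and R. Wang. Nonparametric e-tests of symmetry. arXiv:2208.08925, 2024.
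\bibitem{wuding} J. Wu and P. Ding. Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

Raising a value $Y_i(1)$ cannot increase $p_F^+$, since $T^\new-T^\obs=2\sum_i(A_i^\new-A_i^\obs)(Y_i-K/2)$. If $\tau<0$, we can raise such values one step at a time until $\tau=0$. We therefore assume $\tau=0$ throughout. By adjusting constants, it suffices to prove bounds involving $c_K$ or $C_K$ for large $\ell$.

The BRE and matched pairs are both instances of a \emph{sign model}. In this model $T^\obs=\sum_i\delta_i$, where the $\delta_i$ are independent and $\delta_i$ is uniform on two values $a_i\ge b_i$, with $\sum_i(a_i+b_i)=0$. We call $(a_i,b_i)$ the \emph{sign type} of $i$. With independent Rademacher variables $\epsilon_i$, and $S$ a uniformly random set of indices,
\begin{equation}\label{eq:sign}
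p_F^+=\Prob_\epsilon\Big(\sum_i\epsilon_i\delta_i\ge\sum_i\delta_i\Big)=\Prob_S\Big(\sum_{i\in S}\delta_i\le0\Big).
\end{equation}
In matched pairs, $\delta_i$ is the treated-minus-control difference in pair $i$. Its two values can be any integers in $[-K,K]$. In the BRE, $\delta_i=s_i(Y_i-K/2)$, and its two values can be any elements of $\{0,\dots,K\}-K/2$.

In the CRE we put $\delta_i=s_i(Y_i-y_*)$ for a center $y_*\in[0,K]$. Then $T^\obs=\sum_i\delta_i$ for any choice of $y_*$. For all three designs, define
\[
\psi(z)=\log\frac{2}{1+e^{-z}}=\frac z2-\log\cosh\frac z2,\qquad
L_\lambda=\exp\sum_i\psi(\lambda\delta_i).
\]
The function $\psi$ is increasing and concave, with $\psi(0)=0$. The variable $L_\lambda$ is the e-value version of Fisher's test \cite[Section 4]{vovk}. Our plan is to show that a small $p$-value forces some $L_\lambda$ to be large, and then to bound a fractional moment of $L_\lambda$ under the weak null.

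The first step is a change of measure. Let
\[
\phi(z)=\frac z2\tanh\frac z2-\log\cosh\frac z2=\int_0^{|z|/2}y\sech^2y\,dy .
\]
Then $\frac{z^2}{8}\sech^2\frac z2\le\phi(z)\le\frac{z^2}8$, and $\phi(z)\uparrow\log2$ as $|z|\to\infty$.

\begin{proposition}\label{prop:tilt}
Suppose $\ell\ge200$ and $p_F^+\le e^{-\ell}$. Then there is a $\lambda>0$, and in the CRE a center $y_*\in[0,K]$, such that
\[
\sum_i\phi(\lambda\delta_i)=\ell-7\sqrt\ell\qquad\text{and}\qquad\log L_\lambda\ge\ell-13\sqrt\ell .
\]
\end{proposition}

\begin{proof}
Fix the data, and encode a new assignment by the signs $\epsilon_i$ that multiply the $\delta_i$. Put $\mathcal L=\sum_i\psi(\lambda\epsilon_i\delta_i)$ and $H=\sum_i\phi(\lambda\delta_i)$. Let $P$ be the uniform law on signs. Then $Q=e^{\mathcal L}P$ is a product law, under which $\mathcal L$ has mean $H$ and variance
\[
\sum_i(\lambda\delta_i/2)^2\sech^2(\lambda\delta_i/2)\le2H.
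\]
Let $P^*$ be the design, and let $Q^*$ be $Q$ conditioned on the support of $P^*$. On that support, $\mathcal L$ equals $\lambda T^\new/2$ plus a constant. Set $G=\{|\mathcal L-H|\le6\sqrt\ell\}$. We claim that
\begin{equation}\label{eq:claim}
Q^*\le e^{\mathcal L}P^*,\qquad\text{and}\qquad Q^*(G)\ge1/2\ \text{ if }H\le\ell .
\end{equation}
In a sign model $Q^*=Q$, and this follows from Chebyshev's inequality.

In the CRE, let $y_*=y_*(\lambda)$ be the unique root of $\sum_i\tanh(\lambda(Y_i-y_*)/2)=0$. It lies in $[0,K]$ and is continuous in $\lambda$. Under $Q$, the new number $M$ of treated units is a sum of independent Bernoulli variables with integer mean $n/2$. We use three classical facts about such a sum.
\begin{enumerate}
\item $Q(M=n/2)\ge P(M=n/2)$ \cite[Theorem 5]{hoeffding}.
\item The integer $n/2$ is a median of $M$ \cite{jogdeo}.
\item For an event $E$ that is increasing in $A^\new$, $Q(E\mid M=m)$ is nondecreasing in $m$ \cite{efron}.
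\end{enumerate}
The first fact gives the first part of \eqref{eq:claim}. The other two give $Q^*(E)\le Q(E\mid M\ge n/2)\le2Q(E)$ for increasing $E$, and similarly $Q^*(E)\le2Q(E)$ for decreasing $E$. Write $\mathcal L-H=U_++U_-$, separating the centered summands with $Y_i>y_*$ from the others. Each $U_\pm$ is monotone in $A^\new$, so
\[
Q^*(G^c)\le2Q(|U_+|>3\sqrt\ell)+2Q(|U_-|>3\sqrt\ell)\le\frac{4H}{9\ell}.
\]
This proves \eqref{eq:claim}.

Now let $E_0=\{T^\new\ge T^\obs\}$, so that $P^*(E_0)\le e^{-\ell}$. Whenever $H\le\ell-7\sqrt\ell$, \eqref{eq:claim} gives $Q^*(G\cap E_0)\le e^{-\sqrt\ell}$, and hence $Q^*(G\setminus E_0)\ge1/4$. This cannot hold for all $\lambda$, because $Q^*$ concentrates on the maximizers of $T^\new$ as $\lambda\to\infty$. Since $H$ is continuous in $\lambda$ and vanishes as $\lambda\to0$, some $\lambda$ has $H=\ell-7\sqrt\ell$. For this $\lambda$, any point of $G\setminus E_0$ satisfies $\log L_\lambda\ge\mathcal L\ge H-6\sqrt\ell$.
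\end{proof}

The next lemma controls the contribution of one unit or pair to a fractional moment. Let
\[
\chi(z)=-\psi(-z)=\log\frac{1+e^z}{2},\qquad F_u(\kappa)=\frac{\psi(\kappa u)}{\kappa},\qquad F_u(0)=\frac u2 .
\]
The function $\chi$ is convex, and $F_u$ is decreasing on $[0,\infty)$ for $u>0$.

\begin{lemma}[Two-point bounds]\label{lem:two}
Fix $\lambda>0$ and $0<\theta<1$. Put $h(a)=e^{\theta\psi(\lambda a)}$ and $\bar h(a,b)=\frac12(h(a)+h(b))$. Let $a\ge b$ and $\sigma=|a+b|$.
\begin{enumerate}
\item[(i)] If $a+b\ge0$, then $\bar h(a,b)\le h(\sigma/2)$. If in addition $a,b$ are integers, then $\bar h(a,b)\le\bar h(1,0)^\sigma$, with strict inequality when $b<0$.
\item[(ii)] If $a+b<0$, let $\kappa=\theta\sigma/(1-\theta)$ when $a>0$, and $\kappa=\theta(a-b)$ when $a\le0$. Then
\[
\bar h(a,b)\le\exp(-\theta\sigma F_u(\kappa))
\]
for $u=\lambda/2$. If $a,b$ are integers, this also holds for $u=\chi(\lambda)$.
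\end{enumerate}
\end{lemma}

\begin{proof}
We have $h(a)=(1+\tanh(\lambda a/2))^\theta$. Thus $h(0)=1$, $h$ is concave on $[0,\infty)$, and $h(a)^{1/\theta}+h(-a)^{1/\theta}=2$. In particular, $h(a)+h(-a)<2$ for $a\ne0$.

(i) If $b<0$, concavity gives $h(a)-h(-b)\le h(\sigma)-1$, so $\bar h(a,b)<\bar h(\sigma,0)$. We may therefore assume $b\ge0$, and the first bound is then concavity. For integers $j\ge0$ we have $h(j)\le1+j(h(1)-1)$. Hence $\bar h(a,b)\le1+\sigma(\bar h(1,0)-1)\le\bar h(1,0)^\sigma$.

(ii) Convexity of $\chi$ gives $h(-j)\le e^{-\theta uj}$ for all real $j\ge0$ when $u=\lambda/2$, and for all integers $j\ge0$ when $u=\chi(\lambda)$. If $a>0$, it also gives $h(b)\le h(-a)h(-\sigma)$. By H\"older's inequality,
\[
\bar h(a,b)\le\frac{h(a)+h(-a)e^{-\theta u\sigma}}2\le\Big(\frac{1+e^{-\kappa u}}2\Big)^{1-\theta}=e^{-\theta\sigma F_u(\kappa)}.
\]
If $a\le0$, then $\sigma=2|a|+(a-b)$ and
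\[
\bar h(a,b)\le e^{\theta ua}\,\frac{1+e^{-\kappa u}}{2}=\exp\big(-2\theta|a|F_u(0)-\theta(a-b)F_u(\kappa)\big).
\]
The bound follows from $F_u(0)\ge F_u(\kappa)$.
\end{proof}

For $K\ge2$, write $x=x_K$ and $w=(1+x)/2$. Equation \eqref{eq:theta} becomes
\begin{equation}\label{eq:xw}
xw^{K-1}=2,\qquad\text{with}\quad 1<\sqrt x<w<x<2 .
\end{equation}
In particular $x^K>2$, that is, $\theta_KK>1$.

\begin{lemma}[Binomial estimates]\label{lem:bin}
Let $K\ge2$ and $X\sim\Bin(m,1/2)$.
\begin{enumerate}
\item[(i)] For $m\ge1$ and $y>0$, $\Prob(x^X\ge y)\le C_Km^{-1/2}\,\E[x^X]/y$.
\item[(ii)] Let $\ell$ be large and $R=\lceil\ell/\log2\rceil$. There is an integer $r\ge1$ such that, with $m=(K-1)r$, we have $2^{-r}\,\Prob(X=R-r)\ge c_K\alpha^{\theta_K}/\sqrt\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde X\sim\Bin(m,q)$ with $q=x/(1+x)$. Then $\E x^X=w^m$ and $\Prob(X=j)=w^mx^{-j}\Prob(\tilde X=j)$. For (i), use $\Prob(\tilde X=j)\le C_K/\sqrt m$ and sum the geometric series.

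For (ii), take $r=\lceil R/(1+(K-1)q)\rceil$, so that $|R-r-mq|\le K$. By \eqref{eq:xw}, the quantity to be bounded equals $x^{-R}\Prob(\tilde X=R-r)$. Here $x^{-R}\ge\alpha^{\theta_K}/2$, and Stirling's formula gives $\Prob(\tilde X=R-r)\ge c_K/\sqrt\ell$.
\end{proof}

\subsection{Proofs for CRE}

\begin{proof}[Proof of Theorem~\ref{thm:cre}]
\emph{Lower bounds.} Take $r,m,R$ from Lemma~\ref{lem:bin}(ii). Let $r$ units have potential outcomes $(1,K)$, let $m$ have $(1,0)$, and let all others have $(0,0)$. Suppose the first $r$ units are treated, along with exactly $R-r$ of the next $m$. The data then consist of $R$ treated ones and $n-R$ zeros, so
\[
p_F^+=\binom{n/2}{R}\Big/\binom nR\le2^{-R}\le\alpha .
\]
As $n\to\infty$, the probability of this event tends to $2^{-r}\Prob(X=R-r)\ge c_K\alpha^{\theta_K}/\sqrt\ell$.

For the second exponent, omit the $(0,0)$ units, so that $n=Kr$. Let $r$ be the smallest positive even integer with $\binom n{n/2}\ge1/\alpha$. Then $2^{-n}\ge c_K\alpha/\sqrt\ell$. If the first $r$ units are treated, then $p_F^+=1/\binom n{n/2}\le\alpha$. By Stirling's formula, this has probability
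\[
\binom{n-r}{n/2}\Big/\binom n{n/2}\ge c_K2^{-\eta_Kn}\ge c_K\alpha^{\eta_K}/\sqrt\ell .
\]

\emph{A moment bound.} Let $\theta=1/K$. For all $\lambda>0$, $y_*\in[0,K]$ and $y,y'\in\{0,\dots,K\}$, we claim that
\begin{equation}\label{eq:creunit}
\bar h(y-y_*,\,y_*-y')\le h(1/2)^{y-y'} .
\end{equation}
For $y\ge y'$ this follows from Lemma~\ref{lem:two}(i) and the concavity of $\log h$. For $y<y'$ we use Lemma~\ref{lem:two}(ii) with $u=\lambda/2$. If one argument of $\bar h$ is positive, then $y\ge1$ or $y'\le K-1$, so $\sigma\le K-1$. Otherwise both arguments lie in $[-K,0]$. In either case $\kappa\le1$, and $\theta F_{\lambda/2}(1)=\log h(1/2)$. This proves \eqref{eq:creunit}. Multiplying over units shows that $\E L_\lambda^\theta\le1$ under \emph{independent} fair coins, for any set of units whose effects sum to zero.

We must transfer this bound to the CRE with a loss that does not depend on $n$. Let $\mu$ be the common mean of the $Y_i(1)$ and of the $Y_i(0)$, and let $y_0$ be an integer nearest to $\mu$. Call a unit \emph{active} unless its potential outcomes are $(y_0,y_0)$. Let $N$ be the number of active units. We will use the elementary bound
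\begin{equation}\label{eq:legendre}
\sup_z\,(zd-\log\cosh z)=\sum_{j\ge1}\frac{d^{2j}}{2j(2j-1)}\le\frac{d^2+d^4}2,\qquad|d|\le1 .
\end{equation}

\emph{Upper bound when $N\le\ell^2$.} We first show that $\E L_\lambda^\theta\le4N^2+8$ under the CRE, for all fixed $\lambda,y_*$. If $n\le4N^2$, this holds because the CRE has density at most $n+1$ with respect to fair coins.

If $n>4N^2$, let $D$ be the sum of the $s_i$ over inactive units, so that $|D|\le N$. With $z=\lambda(y_0-y_*)/2$, their contribution to $\log L_\lambda$ is
\[
zD-(n-N)\log\cosh z\le\frac{D^2}{n-N}\le1
\]
by \eqref{eq:legendre}. The assignments of the active units have density at most $(n/(n-N))^N\le e$ with respect to fair coins. Hence $\E L_\lambda^\theta\le e^2<8$.

Both $p_F^+$ and $L_\lambda$ depend on the data only through the number of units with each combination of arm and outcome. This array of counts is determined by the corresponding counts for active units, so it takes at most $(N+1)^{2K+2}$ values. For each rejected array, fix $\lambda,y_*$ by Proposition~\ref{prop:tilt} and apply Markov's inequality. Summing over arrays,
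\[
\Prob(p_F^+\le\alpha)\le(N+1)^{2K+2}(4N^2+8)\,e^{-\theta(\ell-13\sqrt\ell)}\le\alpha^{1/K}e^{C_K\sqrt\ell}.
\]

\emph{Upper bound when $N>\ell^2$.} A CRE can be generated by pairing the units at random and tossing a coin in each pair. Hoeffding's inequality, applied given the pairing, yields
\begin{equation}\label{eq:subg}
\Prob\Big(\sum_is_ig_i>2\|g\|_2\sqrt v\Big)\le e^{-v}\qquad(g\in\mathbb R^n,\ v>0).
\end{equation}
Let $V=\sum_i(Y_i-\bar Y)^2$ and $V_0=\frac12\sum_i\big[(Y_i(1)-\mu)^2+(Y_i(0)-\mu)^2\big]$. Each active unit has a potential outcome at distance at least $1/2$ from $\mu$, so $V_0\ge\ell^2/8$. We can write
\[
\sum_i(Y_i-\mu)^2=V_0+\sum_is_ig_i,\qquad n(\bar Y-\mu)=\sum_is_ig_i',
\]
with $\|g\|_2^2\le K^2V_0$ and $\|g'\|_2^2\le nK^2/4$. By \eqref{eq:subg}, outside an event of probability at most $3e^{-\ell}$,
\begin{equation}\label{eq:V}
V\ge V_0-2K\sqrt{V_0\ell}-K^2\ell\ge(1-C_K/\sqrt\ell)\,V_0 .
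\end{equation}

Suppose that \eqref{eq:V} holds and the test rejects. Take $\lambda,y_*$ from Proposition~\ref{prop:tilt} and set $z=\lambda K/2$. The ratio $y^{-2}\log\cosh y$ decreases in $|y|$, and $\sum_i(Y_i-y_*)^2\ge V$. Therefore
\[
\ell-13\sqrt\ell\le\log L_\lambda\le\frac{zT^\obs}{K}-\frac V{K^2}\log\cosh z .
\]
Put $\ell'=\ell-14\sqrt\ell$ and $d=K\sqrt{2\ell'/V}\le C_K/\sqrt\ell$. If $T^\obs\le\sqrt{2V\ell'}$, then \eqref{eq:legendre} bounds the right side by $\ell'(1+d^2)\le\ell'+C_K$, which is a contradiction for large $\ell$. Hence
\[
T^\obs>\sqrt{2V_0(\ell-C_K\sqrt\ell)}.
\]
Since $\tau=0$, we have $T^\obs=\sum_is_ig''_i$ with $g''_i=\frac12(Y_i(1)+Y_i(0))-\mu$ and $\|g''\|_2^2\le V_0$. By \eqref{eq:subg}, the rejection probability is at most $3e^{-\ell}+e^{-\ell/2+C_K\sqrt\ell}$. This suffices because $K\ge2$.
\end{proof}

\subsection{Proofs for Bernoulli Randomized Experiments}

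\begin{proof}[Proof of Theorem~\ref{thm:bre}]
For even $K$, the possible sign types are exactly those of matched pairs on the scale $\{0,\dots,K/2\}$. This proves the identity.

Let $K=2k-1$. After doubling the $\delta_i$, the sign types are the pairs of odd integers in $[-K,K]$. Proposition~\ref{prop:split} below gives the upper bound. For the lower bound, take $r$ units of sign type $(1,-K)$ and $(k-1)r$ of sign type $(1,1)$. Their means sum to zero. With probability $2^{-r}$ every $\delta_i$ equals $1$, and then $p_F^+=2^{-kr}$. Choose $r=\lceil k^{-1}\log_2(1/\alpha)\rceil$.
\end{proof}

\begin{proposition}\label{prop:split}
Let $k\ge1$ be an integer. Consider a sign model in which, for each $i$, the values $a_i,b_i$ are integers of equal parity and
\[
\tfrac12\big||a_i|-|b_i|\big|+\mathbf 1\{a_ib_i<0\}\le k .
\]
Then $\Prob(p_F^+\le\alpha)\le4\alpha^{1/k}$.
\end{proposition}

\begin{proof}
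Realize $\delta_i$ as a function of a Rademacher variable $\xi_i$, and decompose it as
\[
\delta_i=e_i\xi_i+\sum_{f\in\mathcal F_i}f(\xi),\qquad f(\xi)=\pm(1+\omega_f\xi_i),\quad\omega_f\in\{-1,0,1\}.
\]
We call the $f$ \emph{pieces}. If $a_ib_i<0$, take $|e_i|=\min(|a_i|,|b_i|)$. Otherwise take $e_i=0$ and use $\min(|a_i|,|b_i|)$ pieces with $\omega_f=0$. In both cases, the remainder is a sum of $\frac12\big||a_i|-|b_i|\big|$ pieces with $\omega_f\ne0$. There is no cancellation:
\begin{equation}\label{eq:nocancel}
|\delta_i|=|e_i|+\sum_{f\in\mathcal F_i}|f(\xi)| .
\end{equation}

Each piece has mean $\pm1$, and $\E T^\obs=0$. We can therefore match the pieces in pairs $\{f,f^*\}$ of opposite sign. Define
\[
D(\xi,\xi')=\sum_ie_i(\xi_i-\xi_i')+\sum_ff(\xi)\,|f^*(\xi')|,\qquad q(\xi)=\Prob_{\xi'}\big(D(\xi,\xi')\le0\big),
\]
where $\xi'$ is an independent copy of $\xi$. The contribution of each matched pair of pieces is antisymmetric, so $D(\xi,\xi')=-D(\xi',\xi)$. The tournament argument of \cite{barber,sdt} now applies. For $\mathcal S=\{q\le v\}$,
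\[
\Prob(\xi\in\mathcal S)^2\le2\,\Prob\big(\xi,\xi'\in\mathcal S,\ D(\xi,\xi')\le0\big)\le2v\,\Prob(\xi\in\mathcal S).
\]
Thus $\Prob(q\le v)\le2v$. Since $2k\le2^k$, it remains to show that $p_F^+\ge q^k/(2k)$.

Fix $\xi$. Expanding $|f^*(\xi')|$ gives
\[
D(\xi,\xi')=T^\obs-\sum_j\xi_j'\sum_{l=1}^k\gamma_{jl}.
\]
Here $\gamma_{j1},\dots,\gamma_{jk}$ consist of $e_j$, if it is nonzero, and the numbers $-\omega_{f^*}f(\xi)$ for $f^*\in\mathcal F_j$ with $\omega_{f^*}\ne0$, padded with zeros. The hypothesis ensures that $k$ slots are enough.

Take independent copies $\xi^1,\dots,\xi^k$ of $\xi'$, and put $Z_m=\sum_{j,l}\gamma_{jl}\,\xi_j^{l+m}$, with superscripts read modulo $k$. Then
\[
\sum_{m=1}^kZ_m=\sum_{m=1}^k\big(T^\obs-D(\xi,\xi^m)\big).
\]
With probability $q^k$, all the $D(\xi,\xi^m)$ are nonpositive, and then some $Z_m\ge T^\obs$. The $Z_m$ have the same law, so $\Prob(Z_1\ge T^\obs)\ge q^k/k$.

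The signs in $Z_1$ are independent, and each term on the right of \eqref{eq:nocancel} is used as a coefficient at most once. Grouping the terms as in \eqref{eq:nocancel} gives $Z_1=\sum_i\zeta_i$, where the $\zeta_i$ are independent and symmetric with $|\zeta_i|\le|\delta_i|$. Kahane's contraction principle \cite[Theorem 4.4]{ledoux} implies that
\[
\Prob\Big(\sum_i\epsilon_iu_i\ge t\Big)\le2\,\Prob\Big(\sum_i\epsilon_iv_i\ge t\Big)\qquad\text{if }t>0\text{ and }|u_i|\le|v_i|\text{ for all }i.
\]
Conditioning on the $|\zeta_i|$, we obtain $\Prob(Z_1\ge T^\obs)\le2p_F^+$ when $T^\obs>0$. When $T^\obs\le0$ the same bound holds because $p_F^+\ge1/2$.
\end{proof}

\subsection{Proofs for Matched Pairs Experiments}

In this subsection $\theta=\theta_K$. We discard pairs of sign type $(0,0)$ and let $N$ be the number that remain.

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
The explicit bound is Proposition~\ref{prop:split} with $k=K$, applied to $2\delta_i$.

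For the lower bound, use the table described after the theorem, with $r,m,R$ from Lemma~\ref{lem:bin}(ii). It has $r$ pairs of sign type $(1,-K)$ and $m$ of sign type $(1,0)$. With probability at least $2^{-r}\Prob(X=R-r)$, exactly $R$ differences equal $1$ and the others vanish. Then $p_F^+=2^{-R}\le\alpha$.

For the upper bound, take $\lambda$ from Proposition~\ref{prop:tilt} on the rejection event. We split that event according to whether $\lambda$ exceeds a large constant $\Lambda=\Lambda(K)$, which is chosen in the second case.

\emph{Case 1: $\lambda\le\Lambda$.} Since $\ell/2\le\sum_i\phi(\lambda\delta_i)\le N\lambda^2K^2/8$, we have $\lambda\ge\lambda_0:=\frac2K\sqrt{\ell/N}$. Round $\lambda$ down to the grid $\lambda_j=\lambda_0(1+1/\ell)^j$. The function $\lambda\mapsto\log L_\lambda$ is concave and vanishes at zero, so at this grid point $\log L_{\lambda_j}\ge\ell-14\sqrt\ell$. Also $N\lambda_j^2\ge4(\ell+2j)/K^2$. By Lemma~\ref{lem:moment} below and Markov's inequality, this case has probability at most
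\[
e^{-\theta(\ell-14\sqrt\ell)}\sum_{j\ge0}e^{-c_K(\ell+2j)}\le C_K\alpha^\theta/\sqrt\ell .
\]

\emph{Case 2: $\lambda>\Lambda$.} Now let $R$ denote the number of nonzero $\delta_i$, and let $B=\sum_i\max(-\delta_i,0)$. Then
\begin{equation}\label{eq:RB}
\ell<R\le2\ell,\qquad B\le2\ell/\Lambda .
\end{equation}
The first inequality follows from $p_F^+\ge2^{-R}$. The second follows from $\sum_i\phi(\lambda\delta_i)\le\ell$, once $\phi(\Lambda)\ge1/2$. The third follows from
\begin{equation}\label{eq:LRB}
0\le\log L_\lambda\le R\log2-\lambda B .
\end{equation}
Each $\delta_i$ is nonzero with probability at least $1/2$. If $N>16\ell$, Hoeffding's inequality gives $\Prob(R\le2\ell)\le e^{-4\ell}$. So we may assume that $\ell<N\le16\ell$.

For $z\ge0$ write $x^Rz^B=\prod_ig_z(\delta_i)$, where $g_z(0)=1$ and $g_z(a)=xz^{\max(-a,0)}$ for $a\ne0$, with $0^0=1$. By \eqref{eq:xw}, the average $\frac12(g_0(a)+g_0(b))$ compares with $w^{a+b}$ as follows:
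\[
\begin{array}{l|l}
\text{sign type}&\text{average}\\\hline
a\ge b\ge1&x<w^2\le w^{a+b}\\
a\ge1,\ b=0&w\le w^{a+b}\\
a\ge1,\ b<0&x/2=w^{1-K}\le w^{a+b}\\
a\le0,\ b<0&\text{$1/2<w^{-K}\le w^{a+b}$ if $a=0$, and $0$ if $a<0$.}
\end{array}
\]
Equality holds only for $(1,0)$ and $(1,-K)$. For general $z$, the averages for these two types are $w$ and $w^{1-K}(1+z^K)$. Let $J$ be the number of pairs of all other types. By continuity in $z$ and $\sum_i(a_i+b_i)=0$, there are $z_*,c_*>0$ depending only on $K$ such that
\begin{equation}\label{eq:gf}
\E[x^Rz^B]\le\exp(-c_*J+16\ell z^K),\qquad0\le z\le z_* .
\end{equation}

Suppose first that $J\ge\ell/(8K)$, and take $z=e^{-\theta\Lambda}$. For large $\Lambda$, \eqref{eq:gf} applies and its right side is at most $e^{-c_*\ell/(16K)}$. In Case 2, \eqref{eq:LRB} gives $x^Rz^B\ge L_\lambda^\theta\ge e^{\theta(\ell-13\sqrt\ell)}$. Markov's inequality then gives the required bound.

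Suppose next that $J<\ell/(8K)$. Let $m$ and $r$ count the types $(1,0)$ and $(1,-K)$. The null hypothesis gives $r\le m+2KJ$. Thus $\ell<N\le2m+(2K+1)J$, and $m\ge\ell/4$. If $\Lambda\ge8$, then \eqref{eq:RB} shows that $B\le\ell/4$ and that at least $R-J-B\ge\ell/2$ of the $\delta_i$ equal $1$.

Consider the part of Case 2 on which $B=j$. In \eqref{eq:sign}, count the sets $S$ whose nonzero entries are all the negative $\delta_i$ together with exactly $j$ ones. This gives
\[
e^{-\ell}\ge p_F^+\ge2^{-R}\Big(\frac{\ell}{2j}\Big)^j,
\]
where the last factor is $1$ for $j=0$. With $z_j=2(2j/\ell)^\theta$, it follows that $x^Rz_j^B\ge2^je^{\theta\ell}$.

Recall that $2j/\ell\le4/\Lambda$ and $\theta K>1$. For large $\Lambda$ we therefore have $z_j\le z_*$ and
\[
16\ell z_j^K=2^{K+5}\,j\,(2j/\ell)^{\theta K-1}\le j/2 .
\]
The $m$ pairs of type $(1,0)$ contribute an independent factor $x^X$ to $x^Rz_j^B$, with $X\sim\Bin(m,1/2)$. Condition on the other pairs, apply Lemma~\ref{lem:bin}(i), and then use \eqref{eq:gf}:
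\[
\Prob\big(x^Rz_j^B\ge2^je^{\theta\ell}\big)\le\frac{C_K}{\sqrt\ell}\,\alpha^\theta\,2^{-j}e^{j/2}.
\]
Since $\sqrt e<2$, summing over $j$ completes the proof.
\end{proof}

The remaining lemma shows that bounded values of $\lambda$ are strictly less harmful than the limit $\lambda\to\infty$, which corresponds to our example.

\begin{lemma}\label{lem:moment}
For $K\ge2$ and $\Lambda<\infty$, there is a $c=c(K,\Lambda)>0$ such that $\E L_\lambda^{\theta}\le e^{-cN\lambda^2}$ for all $0<\lambda\le\Lambda$.
\end{lemma}

\begin{proof}
Put $w_\lambda=\bar h(1,0)$, $t=\tanh(\lambda/2)$ and $u=\chi(\lambda)=-\log(1-t)$. By \eqref{eq:xw},
\[
\kappa_0:=\frac{\theta(K-1)}{1-\theta}=\frac{\theta\log2}{\log w}.
\]
Since $2^{\theta/2}<w\le(3/2)^\theta$, we have $3/2<\kappa_0<2$. The key inequality is
\begin{equation}\label{eq:key}
\theta F_u(\kappa_0)>\log w_\lambda\qquad\text{for all }\lambda>0 .
\end{equation}

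Suppose $t\le2/3$. Then
\[
\big(1+(1-t)^2\big)\Big(1+\frac t2\Big)^2=2-\frac{t^2}4(2-2t-t^2)<2,
\]
so that
\[
F_u(\kappa_0)\ge F_u(2)=\frac12\log\frac{2}{1+(1-t)^2}>\log\Big(1+\frac t2\Big).
\]
Jensen's inequality gives $w_\lambda=\frac12(1+(1+t)^\theta)\le(1+t/2)^\theta$, and \eqref{eq:key} follows.

Suppose $t>2/3$. Then $(1+t)^2(1-t)=1-t(t^2+t-1)<1$, which is equivalent to $\frac32u>\lambda$. Hence $F_u(\kappa_0)>\psi(\lambda)/\kappa_0$. Since $\chi$ is convex with $\chi(0)=0$, and $0<\psi(\lambda)<\log2$,
\[
\log w_\lambda=\chi(\theta\psi(\lambda))\le\frac{\psi(\lambda)}{\log2}\,\chi(\theta\log2)=\frac{\theta\psi(\lambda)}{\kappa_0}.
\]
This completes the proof of \eqref{eq:key}.

For a sign type with $a+b<0$, the number $\kappa$ in Lemma~\ref{lem:two}(ii) is at most $\kappa_0$. Indeed, if $a\ge1$ then $\sigma\le K-1$. If $a\le0$ then $\kappa\le\theta K\le\kappa_0$, because $\theta>1/K$. Lemma~\ref{lem:two} and \eqref{eq:key} now give
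\[
\bar h(a,b)\le w_\lambda^{a+b}
\]
for every sign type, with strict inequality if $a+b\le0$ and $(a,b)\ne(0,0)$. Since $\sum_i(a_i+b_i)=0$, at least $N/(2K+1)$ pairs have $a_i+b_i\le0$, and the powers of $w_\lambda$ cancel in $\E L_\lambda^\theta=\prod_i\bar h(a_i,b_i)$. There are finitely many sign types, so continuity proves the lemma on any interval $[\lambda',\Lambda]$ with $\lambda'>0$.

Near zero, Taylor expansion gives, for $(a,b)\ne(0,0)$,
\begin{align*}
\log\bar h(a,b)&=\frac{\theta\lambda(a+b)}4-\frac{\theta\lambda^2(a^2+b^2)}{16}+\frac{\theta^2\lambda^2(a-b)^2}{32}+O(\lambda^3)\\
&\le\frac{\theta\lambda(a+b)}4-\frac{\theta(1-\theta)\lambda^2}{16}+O(\lambda^3).
\end{align*}
The linear terms cancel when summed over pairs. This proves the lemma on $(0,\lambda']$ for a small $\lambda'=\lambda'(K)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
On each event used for the lower bounds in Theorems~\ref{thm:cre} and~\ref{thm:mp}, all units with potential outcomes $(1,K)$ are treated. The observed outcomes are then binary, and $p_F^+$ is the $p$-value of Fisher's exact test or of the exact McNemar test. Any $p$-value as in the statement is therefore at most $\alpha$ on the same event.
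\end{proof}

\subsection{Proofs for Unbalanced Experiments}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
The upper bound is \cite[Theorem 2.4]{sdt}. Replacing $A_i$ by $1-A_i$ and $Y_i(a)$ by $1-Y_i(1-a)$ preserves $\tau$ and $p_F^+$, so we may assume $\rho\le1/2$. Fix $0<\beta<2\alpha$ and set
\[
u_n=\tfrac12+n^{-1/8},\qquad v_n=\frac{\rho-\beta u_n}{1-\beta}.
\]
Since $\beta<2\rho\le1$, both numbers lie in $(0,1)$ for large $n$, and $u_n-v_n\ge n^{-1/8}$. Draw $\Theta=u_n$ with probability $\beta$ and $\Theta=v_n$ otherwise. Then treat each unit independently with probability $\Theta$. This design is exchangeable and has treatment probability $\rho$.

Let $r\sim n^{3/4}$ have the parity of $n$. Give $r$ units potential outcomes $(1,1)$, and divide the rest equally between $(1,0)$ and $(0,1)$. Then $\tau=0$. Write $y_i=2Y_i-1$, and let $W$ be the sum of the $y_i$ over the last $n-r$ units. Those units contribute exactly zero to $2T^\obs=\sum_is_iy_i$. Conditionally on $\Theta=u_n$,
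\[
2T^\obs=(2u_n-1)r+O_P(\sqrt r),\qquad W=O_P(\sqrt n).
\]

Given the data and $\Theta^\new$, the variable $2T^\new$ is a sum of $n$ independent signs. Its mean is $(2\Theta^\new-1)(r+W)$ and its variance is $4n\Theta^\new(1-\Theta^\new)$.

If $\Theta^\new=u_n$, this mean differs from $2T^\obs$ by $O_P(n^{3/8})=o_P(\sqrt n)$. By the Berry--Esseen theorem, the conditional probability that $T^\new\ge T^\obs$ tends to $1/2$.

If $\Theta^\new=v_n$, the mean falls short of $2T^\obs$ by $2(u_n-v_n)r+O_P(\sqrt n)$, which is of order at least $n^{5/8}$. By Chebyshev's inequality, the conditional probability tends to $0$.

Thus, conditionally on $\Theta=u_n$, we have $p_F^+\to\beta/2<\alpha$ in probability. It follows that $\liminf_n\Prob(p_F^+\le\alpha)\ge\beta$. Let $\beta\uparrow2\alpha$ to conclude.
\end{proof}

\end{document}
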